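# On Lipschitz selections of approximate solutions of set-valued problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a family of inclusions $0\in T_t(z)$ in $\mathbb R^k$, with $t$ in an arbitrary metric space, let $S_\varepsilon(t)$ be the set of points with residual at most $\varepsilon>0$. These sets are assumed non-empty and are in general not convex. For maximal monotone operators, and for a wider class satisfying a Minty type condition, a two-point estimate is shown to be necessary and sufficient for the following property: for each $\varepsilon$ there is $\sigma>0$ such that partial Lipschitz selections of $S_\sigma$ extend to Lipschitz selections of $S_\varepsilon$, with control of the constant. As a consequence, feasible and bounded convex set-valued problems on a compact set, with data Lipschitz in a parameter, have Lipschitz solutions and multipliers after a perturbation of size $\varepsilon$. No smoothness or constraint qualification is needed, and the order $\varepsilon^{-2}$ of the constant is optimal. Monotone games with Lipschitz costs and compact families of continuous pseudomonotone variational inequalities are also treated.

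*Key words:* Set-valued optimization, Lipschitz selections, Monotone operators, Minty variational inequalities.

*Math. Subject Classification:* 49J53, 49J40, 47H05, 54C65, 90C29, 90C31.

## 1 Introduction

We study the dependence on a parameter $t$ of the set-valued optimization problem (svp)

$$\min{}_C\, F_t(x),\qquad G_t(x)\cap(-K)\ne\emptyset,\qquad x\in\Omega, \tag{1}$$

and more generally of the inclusion

$$0\in T_t(z),\qquad z\in\mathbb R^k. \tag{2}$$

Here $F_t$, $G_t$, $T_t$ are set-valued functions (svf) and $C$, $K$ are closed convex cones. The Kuhn–Tucker system of a convex svp, variational inequalities and Nash equilibrium problems all have the form (2).

Ginchev and Rocca [6] carry the first-order optimality conditions for Lipschitz vector problems over to constrained svp. The Lipschitz continuity of single-valued data is replaced there by two-point estimates. One of them is their condition $\mathbb G(x^0,z^0)$: for feasible $x$ near $x^0$, the set $G(x)\cap(-K)$ has a point within $\ell\|x-x^0\|$ of $z^0$. We ask whether such estimates, when they hold uniformly, always come from single-valued Lipschitz functions. Theorem 2 shows that they do for the approximate solutions of every maximal monotone inclusion (2), and of a class of non-monotone ones. In Section 4 the estimate is derived from assumptions on the data alone.

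For convex-valued svf, Lipschitz selections are provided by the Steiner point [2, Chapter 9] and characterized by the finiteness principle of Fefferman and Shvartsman [4]. Our sets are not convex, and the finiteness principle fails for them (Example 2). They differ from the convex sets of points with almost optimal value [10, Section 7.J], since a point with small residual solves a nearby problem exactly. Lipschitz dependence of solutions is classically derived from strong regularity [9]. When a general convex constraint set moves, strong monotonicity gives only Hölder continuity [13]. For the points furnished by variational principles, Attouch and Riahi [1] prove semicontinuity results, and Georgiev [5] obtains continuous selections for convex functions.

Our main theorem gives Lipschitz selections and needs no objective function. Its proof cuts the solution sets $k$ times by moving flat ellipsoids, until single points remain. It borrows McShane's extension formula [7], exact penalization, and the averaging of gradients of a conjugate function used in Sellke's functional Steiner point [11].

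## 2 Preliminaries

All norms are Euclidean and $\bar B$ is the closed unit ball. We write $d_D(z)=d(z,D)$ for the distance to a set, $d_H$ for the Hausdorff distance, $N_D$ for the normal cone of a convex set, and $K'$ for the positive polar of a cone. The parameter ranges over a metric space $(P,\rho)$.

An svf $T:\mathbb R^k\rightsquigarrow\mathbb R^k$ is monotone if $\langle q-q',z-z'\rangle\ge0$ for $q\in T(z)$, $q'\in T(z')$. By Minty's theorem [10, Theorem 12.12], for any $\mu>0$ a monotone $T$ is maximal if and only if $I+\mu T$ is onto, and then $(I+\mu T)^{-1}$ is single-valued and nonexpansive.

We call $T$ *admissible* if $T=T^1+T^2$, where $T^1$ is maximal monotone and $T^2$ has closed graph, bounded range and non-empty convex values. An admissible $T$ has closed graph, and

$$\forall\, w\in\mathbb R^k:\ \forall\,\mu>0:\ \exists\, z\in\mathbb R^k,\ q\in T(z):\quad w=z+\mu q. \tag{3}$$

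This follows from Kakutani's theorem applied to $u\rightsquigarrow T^2((I+\mu T^1)^{-1}(w-\mu u))$.

The approximate solutions in the sense of Stampacchia and of Minty (see [3] for the exact notions) form the closed sets

$$S_\varepsilon=\{z\mid T(z)\cap\varepsilon\bar B\ne\emptyset\},$$

$$M_\varepsilon=\{y\mid \langle q,z-y\rangle\ge-\varepsilon\|z-y\|\ \text{ for all } z \text{ and } q\in T(z)\}.$$

For admissible $T$ we have $M_\varepsilon\subset S_\varepsilon$. Indeed, (3) with $w\in M_\varepsilon$ gives $\|q\|\le\varepsilon$, and we let $\mu\to0$. If $T$ is also monotone, then $M_\varepsilon=S_\varepsilon$. If an admissible $T$ has bounded domain, (3) with $\mu\to\infty$ shows that every $S_\varepsilon$ is non-empty. The sets belonging to $T_t$ are denoted $S_\varepsilon(t)$, $M_\varepsilon(t)$, and those belonging to $\tilde T$ carry a tilde.

**Lemma 1** *Let the non-empty sets $Z_0(t)$, $Z_1(t)$ satisfy $Z_0(t)\subset Z_1(t')+\ell\rho(t,t')\bar B$ for all $t,t'$. Then there is a function $g_t(y)$, $\ell$-Lipschitz in $t$ and $1$-Lipschitz in $y$, with*

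$$d(y,Z_1(t))\le g_t(y)\le d(y,Z_0(t)).$$

**Proof.** Take $g_t(y)=\sup_{t'}\big(d(y,Z_1(t'))-\ell\rho(t,t')\big)$. □

Fix $\gamma=1280\,k^{7/2}$. We say that a compact convex set $D$ *crosses* a set $E$ if there are a non-empty compact $Z\subset E$ and a number $r\ge0$ such that

$$r\bar B\subset D-\operatorname{conv}Z\subset\gamma r\bar B. \tag{4}$$

For $r=0$ this means that $D=Z$ is a single point of $E$.

**Lemma 2** *Let $T$ be admissible, let $D$ cross $M_\sigma$, and let $s\ge\sigma>0$, $\Lambda>2\gamma s$. Then $\tilde T=T+\Lambda\,\partial d_D$ is admissible, and*

(a) $\tilde S_s\subset S_{3\gamma s}\cap D$;

(b) $M_s\cap D\subset\tilde M_s$;

(c) *for each $y\in M_{s/2}$ there is $z\in\tilde S_s$ with $\|z-y\|\le4\gamma\,d(y,D)$.*

**Proof.** The term $\Lambda\partial d_D$ can be included in $T^2$, so $\tilde T$ is admissible. Take $Z$, $r$ from (4). We first show that for $q\in T(z)$, $\nu\in\Lambda\partial d_D(z)$ and $\tilde q=q+\nu$,

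$$r+d(z,D)>0\ \Longrightarrow\ \|\nu\|\le2\gamma\tau,\qquad\text{where }\tau=\max(\sigma,\|\tilde q\|). \tag{5}$$

Let $\nu\ne0$, $v=\nu/\|\nu\|$, $\delta=d(z,D)$. Then $z=\bar z+\delta v$, where $\bar z\in D$ and $v\in N_D(\bar z)$. For $y\in Z\subset M_\sigma$,

$$\|\nu\|\langle v,z-y\rangle=\langle\tilde q-q,z-y\rangle\le2\tau\|z-y\|\le2\gamma\tau(\delta+r).$$

The inequality between the extreme terms extends to $y\in\operatorname{conv}Z$. Choose $w\in D$ and $y\in\operatorname{conv}Z$ with $w-y=rv$. Then $\langle v,z-y\rangle=\delta+\langle v,\bar z-w\rangle+r\ge\delta+r$, which proves (5).

(a) Let $\|\tilde q\|\le s$. If $r+d(z,D)=0$, then $z\in D=Z\subset S_\sigma$. Otherwise $\|\nu\|\le2\gamma s<\Lambda$. Outside $D$ the subgradients of $d_D$ have norm one, so $z\in D$. Also $\|q\|\le3\gamma s$.

(b) This holds because $\langle\nu,z-y\rangle\ge0$ for $y\in D$.

(c) If $y\in D$, or if $r=0$, the claim follows from (b) and $\tilde M_s\subset\tilde S_s$. Otherwise put $\mu=4\gamma\,d(y,D)/s$. By (3) write $y=z+\mu\tilde q$ with $\tilde q=q+\nu\in\tilde T(z)$. Since $y\in M_{s/2}$,

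$$\mu\|\tilde q\|^2=\langle q+\nu,y-z\rangle\le\tfrac s2\,\mu\|\tilde q\|+\|\nu\|\,d(y,D).$$

If $\|\tilde q\|>s$, then (5) gives $\|\tilde q\|\le s/2+2\gamma\,d(y,D)/\mu=s$, a contradiction. Hence $z\in\tilde S_s$ and $\|z-y\|\le\mu s$. □

A *ladder of length $J$ with constant $\ell>0$* for a family of admissible svf $T_t$ is a sequence of positive numbers $s_0,\dots,s_J$ with $s_{j+1}\ge3\gamma s_j$, such that the sets $S^j=S_{s_j}$, $M^j=M_{s_j}$ satisfy

$$\emptyset\ne S^j(t)\subset M^{j+1}(t')+\ell\rho(t,t')\bar B\qquad(t,t'\in P,\ \ 0\le j<J). \tag{6}$$

In particular $M^j(t)\subset S^j(t)\subset M^{j+1}(t)$. We call $S^J(t)$ the *top set*. The next lemma shows that a ladder survives a cut.

**Lemma 3** *Let $T_t$ have a ladder of length $J=5J'+5$, $J'\ge1$, with constant $\ell$. Let $D(t)$ cross $M^4(t)$, and let $d_H(D(t),D(t'))\le\beta\ell\rho(t,t')$. Then $\tilde T_t=T_t+s_J\,\partial d_{D(t)}$ has a ladder of length $J'$ with constant $(1+4\gamma(1+\beta))\ell$, whose top set lies in $S^J(t)\cap D(t)$.*

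**Proof.** Take the levels $s_{5i+4}$, $0\le i\le J'$. Lemma 2 applies with $\sigma=s_4$ and $s=s_j$, $4\le j<J$. Part (a) locates the top set, and (c) shows that the new sets are non-empty.

Let $j=5i+4$ with $i<J'$, let $\delta=\ell\rho(t,t')$, and let $z\in\tilde S_{s_j}(t)$. By (a), $z\in S^{j+1}(t)\cap D(t)$. By (6) there is $y\in M^{j+2}(t')$ with $\|y-z\|\le\delta$, whence $d(y,D(t'))\le(1+\beta)\delta$. By (c) there is $z'\in\tilde S_{s_{j+3}}(t')$ with $\|z'-y\|\le4\gamma(1+\beta)\delta$. Finally (a), (6) and (b) give

$$z'\in S^{j+4}(t')\cap D(t')\subset M^{j+5}(t')\cap D(t')\subset\tilde M_{s_{j+5}}(t').\qquad\square$$

The central step is the construction of flat crossing sets that move in a Lipschitz way.

**Lemma 4** *Let $T_t$ have a ladder of length at least $4$ with constant $\ell$, and let each top set be bounded. Then there are compact convex sets $D(t)$, each contained in a hyperplane, such that $D(t)$ crosses $M^4(t)$ and $d_H(D(t),D(t'))\le\beta\ell\rho(t,t')$, where $\beta$ depends only on $k$.*

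**Proof.** We omit the argument $t$ when it is fixed.

$1^0$. *Choice of a scale.* The function

$$r(t)=\inf_{t'}\big(\operatorname{diam}M^2(t')+2\ell\rho(t,t')\big)$$

is $2\ell$-Lipschitz, and $\operatorname{diam}S^1\le r\le\operatorname{diam}M^2$ by (6). Define the compact sets

$$Z_0=S^3\cap(S^0+r\bar B),\qquad Z_1=M^4\cap(S^1+2r\bar B).$$

Then $S^0\subset Z_0\subset Z_1$, $S^1\subset Z_1$ and $\operatorname{diam}Z_1\le5r$.

We claim that $\operatorname{diam}Z_0\ge r/4$. Let $r>0$. Take $y^0\in S^0\subset M^2$ and $y^1\in M^2$ with $\|y^1-y^0\|\ge r/2$. Let $w=(1-\vartheta)y^0+\vartheta y^1$ be the point of $[y^0,y^1]$ at distance $r/2$ from $y^0$. Write $w=z+\mu q$ as in (3), with $\mu=r/(20s_2)$. The Minty inequalities at $y^0$ and $y^1$ give

$$\mu\|q\|^2=\langle q,w-z\rangle\le s_2\big((1-\vartheta)\|z-y^0\|+\vartheta\|z-y^1\|\big)\le s_2(\mu\|q\|+r).$$

Hence $\|q\|\le5s_2\le s_3$ and $\|z-w\|\le r/4$. So $z\in Z_0$ and $\|z-y^0\|\ge r/4$.

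Next we show that

$$Z_0(t)\subset Z_1(t')+7\ell\rho(t,t')\bar B. \tag{7}$$

Let $\delta=\ell\rho(t,t')$ and $y\in Z_0(t)$. Then $d(y,S^1(t'))\le r(t)+\delta\le r(t')+3\delta$, which suffices if $r(t')\le4\delta$. Otherwise take $y'\in M^4(t')$ with $\|y'-y\|\le\delta$. We have $d(y',S^1(t'))\le2r(t')$, so $y'\in Z_1(t')$.

$2^0$. *Lipschitz points near $\operatorname{conv}Z_1$.* Put $\alpha=1/(64k^{5/2})$, $\lambda=2+10/\alpha$ and $\theta=1/(96k)$. Apply Lemma 1 to (7) and define

$$h_t(v)=\max_y\big(\langle v,y\rangle-\lambda g_t(y)\big),\qquad\|v\|<\lambda.$$

The maximum is attained because $g_t\ge d(\cdot,Z_1)$. The function $h_t(v)$ is convex in $v$ and $7\lambda\ell$-Lipschitz in $t$. For almost every $v$ it is differentiable in $v$, and then $y=\nabla h_t(v)$ is the maximizer. If $\|v\|\le2$ and $y^0\in Z_0$, then $g_t(y^0)=0$, so

$$\lambda\,d(y,Z_1)\le\langle v,y-y^0\rangle\le2\,d(y,Z_1)+10r.$$

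Therefore

$$d(y,Z_1)\le\alpha r,\qquad\|y-y^0\|\le6r,\qquad\langle v,y-y^0\rangle\ge0. \tag{8}$$

For each of the $2k$ vectors $u=\pm e_1,\dots,\pm e_k$, let $y^u(t)$ be the mean of $\nabla h_t$ over the cube $u+[-\theta,\theta]^k$. Each coordinate of $y^u(t)$ is the difference of the means of $h_t$ over two opposite faces, divided by $2\theta$. It is thus $7\lambda\ell/\theta$-Lipschitz in $t$. Since $\|v-u\|\le\theta\sqrt k$ on the cube, (8) gives

$$y^u\in\operatorname{conv}Z_1+\alpha r\bar B,\qquad\langle u,y^u-y^0\rangle\ge-\frac r{16\sqrt k}\quad(y^0\in Z_0).$$

In some coordinate direction $u$ the width of $Z_0$ is at least $r/(4\sqrt k)$. For this $u$ we get $\|y^u-y^{-u}\|\ge r/(8\sqrt k)$.

$3^0$. *The ellipsoid.* Put

$$\bar y=\frac1{2k}\sum_uy^u,\qquad\Delta^u=y^u-\bar y,\qquad Q=\sum_u\frac{\Delta^u(\Delta^u)^{\top}}{\|\Delta^u\|},$$

where terms with $\Delta^u=0$ are zero. With $\|Q\|$ the largest eigenvalue of $Q$, define

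$$H=\|Q\|\,I-Q,\qquad D=\bar y+H\bar B.$$

The matrix $H$ is positive semidefinite and singular, so $D$ lies in a hyperplane. The map $\Delta\mapsto\Delta\Delta^\top/\|\Delta\|$ is positively homogeneous of degree one and smooth off the origin, hence Lipschitz. So $D(t)$ is $\beta\ell$-Lipschitz with $\beta=\beta(k)$.

We have $\operatorname{tr}Q=\sum_u\|\Delta^u\|\ge r/(8\sqrt k)$ and $\|\Delta^u\|\le7r$. Hence $r/(8k^{3/2})\le\|Q\|\le14kr$. For a unit vector $v$ put $\chi=\max_u\langle-v,\Delta^u\rangle$. Since $\sum_u\Delta^u=0$,

$$\langle Qv,v\rangle\le\sum_u|\langle v,\Delta^u\rangle|\le4k\chi.$$

The support function of $D-\operatorname{conv}Z_1$ at $v$ is therefore at least

$$\|Hv\|+\chi-\alpha r\ \ge\ \frac{\langle Hv,v\rangle+\langle Qv,v\rangle}{4k}-\alpha r\ =\ \frac{\|Q\|}{4k}-\alpha r\ \ge\ \alpha r.$$

On the other hand $D-\operatorname{conv}Z_1\subset(14k+6)r\bar B\subset\gamma\alpha r\bar B$. Thus (4) holds with $Z_1\subset M^4$ and the radius $\alpha r$. □

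## 3 Conditions for Lipschitz selections

**Theorem 1 (Sufficient Conditions)** *There are $J$ and $L$, depending only on $k$, with the following property. If a family of admissible svf $T_t:\mathbb R^k\rightsquigarrow\mathbb R^k$ has a ladder of length $J$ with constant $\ell$, then there is $R:P\times\mathbb R^k\to\mathbb R^k$ such that*

$$R(t,w)\in S^J(t),\qquad\|R(t,w)-w\|\le2\,d(w,S^0(t)),$$

$$\|R(t,w)-R(t',w')\|\le L\big(\ell\rho(t,t')+\|w-w'\|\big).$$

**Proof.** Put $J_0=1$, $J_{i+1}=5J_i+5$ and $J=J_{k+1}$. Regard $(t,w)$ as the parameter, with the metric $\ell\rho(t,t')+\|w-w'\|$. The ladder then has constant $1$.

Apply Lemma 1 to $S^0$ and $M^1$, and put $r=g_t(w)$, $D(t,w)=w+2r\bar B$. These balls are $3$-Lipschitz. If $y$ is a point of $M^1(t)$ nearest to $w$, then $r\bar B\subset D-y\subset3r\bar B$, so $D$ crosses $M^4(t)$. Lemma 3 yields a new family with a ladder of length $J_k$. Its top sets lie in $S^J(t)\cap D(t,w)$ and so are bounded.

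Now apply Lemmas 4 and 3 in turn $k$ times. At each step the top set $E$ is replaced by a non-empty subset of $E\cap D$, where $D$ crosses $E$ and lies in a hyperplane $\Pi$. If the radius in (4) is zero, the new top set is a point. If it is positive, then $E\not\subset\Pi$, since $D-\operatorname{conv}Z$ has interior points. In this case the dimension of the affine hull of the top set drops.

After $k$ steps every top set is therefore a single point $R(t,w)\in S^J(t)\cap D(t,w)$. A ladder of length $1$ remains, with a constant $L$ depending only on $k$. The sets $S^0$ and $M^1$ of this last ladder both equal $\{R(t,w)\}$, so (6) is the asserted Lipschitz estimate. □

**Theorem 2 (Necessary and Sufficient Conditions)** *Let $T_t:\mathbb R^k\rightsquigarrow\mathbb R^k$, $t\in P$, be maximal monotone, or more generally be admissible and satisfy*

$$\mathbb M:\qquad\forall\,\varepsilon>0:\ \exists\,\sigma>0:\ \forall\,t\in P:\quad S_\sigma(t)\subset M_\varepsilon(t).$$

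*Suppose that $S_\varepsilon(t)\ne\emptyset$ for all $\varepsilon>0$ and $t\in P$. Then the following are equivalent.*

(i) *For each $\varepsilon>0$ there are $\sigma,\ell>0$ such that $S_\sigma(t)\subset S_\varepsilon(t')+\ell\rho(t,t')\bar B$ for all $t,t'$.*

(ii) *For each $\varepsilon>0$ there are $\sigma>0$ and a Lipschitz map $R:P\times\mathbb R^k\to\mathbb R^k$ such that $R(t,w)\in S_\varepsilon(t)$ always, and $R(t,w)=w$ for $w\in S_\sigma(t)$.*

(iii) *For each $\varepsilon>0$ there are $\sigma,c>0$ such that, for every $\lambda\ge0$, each $\lambda$-Lipschitz selection of $S_\sigma$ on a non-empty subset of $P$ extends to a $c(1+\lambda)$-Lipschitz selection of $S_\varepsilon$ on $P$.*

**Proof.** (i) ⇒ (ii). Put $s_J=\varepsilon$. Given $s_{j+1}$, use $\mathbb M$ to find $\sigma'$ with $S_{\sigma'}(t)\subset M_{s_{j+1}}(t)$ for all $t$. Then (i), applied to $\sigma'$, gives $s_j\le s_{j+1}/(3\gamma)$ and $\ell_j$ for which (6) holds. This is a ladder with constant $\max_j\ell_j$, and Theorem 1 gives (ii) with $\sigma=s_0$.

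(ii) ⇒ (iii). Extend the given selection coordinatewise [7] to a $\sqrt k\,\lambda$-Lipschitz map $\varphi:P\to\mathbb R^k$, and take $R(t,\varphi(t))$.

(iii) ⇒ (i). Extend from one-point subsets. □

**Remark 1** *Let $G$ have closed convex values, let $P=\{x\mid G(x)\cap(-K)\ne\emptyset\}$, and let $T_x$ be the normal cone to $G(x)\cap(-K)$. Then (i) is condition $\mathbb G(x^0,z^0)$ of [6], imposed at all feasible pairs, globally and with one constant. In this convex-valued case Theorem 2 reduces to the classical parametrization by Steiner points [2, Chapter 9].*

In the next two examples $P=\mathbb R/\pi\mathbb Z$ with the arc distance, $O_t$ is the rotation of $\mathbb R^2$ through the angle $t$, and $u_t=O_te_1$. The first shows that $\mathbb M$ cannot be omitted.

**Example 1** *Let $T_t(z)=\min\big(1,d(z,\{u_t,-u_t\})\big)\,e_1$. These svf are admissible, and $S_\varepsilon(t)=\{u_t,-u_t\}+\varepsilon\bar B$ for $\varepsilon<1$, so (i) holds. But for $\varepsilon<1$ there is no continuous selection $\varphi$, since $\langle\varphi(t),u_t\rangle$ would change sign on $[0,\pi]$ without vanishing.*

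For compact convex values in $\mathbb R^k$, a Lipschitz selection exists as soon as every set of at most $2^k$ parameters admits a $1$-Lipschitz one [4]. No such test works here, even with a large loss of accuracy.

**Example 2** *For $\alpha>0$ consider the convex functions*

$$f^\pm(z)=2\,|z_2\mp\alpha(1-z_1^2)|+2\alpha z_1^2.$$

*Subgradients of norm at most $1$ occur only on the parabola $z_2=\pm\alpha(1-z_1^2)$. At the points $e_1$ and $-e_1$ both functions have subgradients of norm $4\alpha$. For $t\in[0,\pi)$ let $T_t=\partial(f^+\circ O_{-t})$ if $t$ is rational, and $T_t=\partial(f^-\circ O_{-t})$ otherwise.*

*Any $j$ parameters leave free an arc of length $\pi/j$. A continuous branch of $\pm u_t$ off this arc is a $j$-Lipschitz selection of $S_{4\alpha}$ on them, and it becomes $1$-Lipschitz when the metric is multiplied by $j$. Yet $S_1$ has no continuous selection $\varphi$. Indeed, $O_{-t}\varphi(t)$ would lie on both parabolas for all $t\in[0,\pi]$, so it would be constantly $e_1$ or constantly $-e_1$. But its values at $0$ and $\pi$ are opposite.*

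## 4 Constrained problems and equilibria

The following lemma is used to verify the two-point estimate.

**Lemma 5** *Let $T$, $\tilde T$ be admissible, $0<s\le1$ and $\delta>0$. Suppose that for all $q\in T(z)$, $q'\in\tilde T(z')$,*

$$\langle q-q',z-z'\rangle\ge-\delta(1+\|q\|+\|q'\|)-\tfrac s4\|z-z'\|.$$

*Then $S_{s/2}\subset\tilde S_s+(10\delta/s)\bar B$.*

**Proof.** Let $q\in T(z)$, $\|q\|\le s/2$ and $\mu=20\delta/s^2$. By (3) write $z+\mu q=z'+\mu q'$ with $q'\in\tilde T(z')$. For $\tau=\|q-q'\|$ the hypothesis gives $\mu\tau^2\le\delta(2+\tau)+\mu\tau s/4$. If $\tau>s/2$, then $\mu\tau^2/2\le5\delta\tau/s$, that is $\tau\le s/2$, a contradiction. Hence $\|q'\|\le s$ and $\|z-z'\|=\mu\tau\le10\delta/s$. □

Condition (9) below is Lipschitz continuity in Vladimirov's pseudo-distance [12].

**Theorem 3 (Monotone Inclusions)** *There is $c=c(k)$ with the following property. Let $T_t:\mathbb R^k\rightsquigarrow\mathbb R^k$ be maximal monotone, and let*

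$$\langle q-q',z-z'\rangle\ge-\rho(t,t')(1+\|q\|+\|q'\|)\qquad\text{for } q\in T_t(z),\ q'\in T_{t'}(z'). \tag{9}$$

*If $0<\varepsilon\le1$ and $z^0\in S_{\varepsilon/c}(t^0)$, then $S_\varepsilon$ has a $(c/\varepsilon)$-Lipschitz selection on $P$ with value $z^0$ at $t^0$.*

**Proof.** Put $s_j=\varepsilon(3\gamma)^{j-J}$ and $c=10\max(L,1)(3\gamma)^J$. Then $z^0\in S_{s_0/2}(t^0)$, so every $S^0(t)$ is non-empty by Lemma 5. The same lemma gives (6) with $\ell=10/s_1$, because $S^j=M^j$. Take $R(t,z^0)$ from Theorem 1. □

**Remark 2** *Unlike the Steiner point, this selection cannot be given by one rule applied to each operator separately. The operators $z\mapsto z-a$ and $z\mapsto z-a'$ on $\mathbb R$ satisfy (9) as a two-point family at distance $(a-a')^2/4$. A rule serving all families would thus be constant in $a$, although its value must lie within $\varepsilon$ of $a$.*

We return to svp (1). Let $\Omega\subset\mathbb R^n$ be compact and convex. Let $C\subset\mathbb R^m$ and $K\subset\mathbb R^p$ be closed convex cones, with $C\ne\{0\}$ pointed; $K$ may have empty interior. Fix $\xi\in\operatorname{int}C'$ with $\|\xi\|=1$, and $e\in C$ with $\langle\xi,e\rangle=1$. For $a\in\mathbb R^n$ and $b\in\mathbb R^p$ the perturbed problem is

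$$\min{}_C\,\big(F_t(x)-\langle a,x\rangle e\big),\qquad(G_t(x)+b)\cap(-K)\ne\emptyset,\qquad x\in\Omega. \tag{10}$$

We call $(x,\eta)\in\Omega\times K'$ a *Kuhn–Tucker pair* of (10) if there are $y\in F_t(x)$, $z\in G_t(x)$ with $z+b\in-K$, $\langle\eta,z+b\rangle=0$ and

$$\langle\xi,y'-y\rangle+\langle\eta,z'-z\rangle\ge\langle a,x'-x\rangle\qquad(x'\in\Omega,\ y'\in F_t(x'),\ z'\in G_t(x')). \tag{11}$$

Then $y-\langle a,x\rangle e$ minimizes $\langle\xi,\cdot\rangle$ over all feasible values of (10), so it is a global properly efficient value.

**Theorem 4 (Lipschitz Solutions and Multipliers)** *Let $F_t:\mathbb R^n\rightsquigarrow\mathbb R^m$ and $G_t:\mathbb R^n\rightsquigarrow\mathbb R^p$ have non-empty compact values, and let $F_t+C$ and $G_t+K$ have convex graphs. For each $x\in\Omega$ let $F_t(x)+C$ and $G_t(x)+K$ be $1$-Lipschitz in $t$ with respect to $d_H$. Suppose that every problem (1) is feasible and that $F_t(\Omega)\subset\omega\bar B$ for all $t$.*

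*Then for $0<\varepsilon\le1$ there is a map $t\mapsto(x(t),\eta(t))$ with Lipschitz constant*

$$c(n+p)\,(1+\omega+\operatorname{diam}\Omega)\,\varepsilon^{-2},$$

*where $c(n+p)$ depends only on $n+p$, such that $(x(t),\eta(t))$ is a Kuhn–Tucker pair of (10) for some $a(t)$, $b(t)$ of norm at most $\varepsilon$.*

**Proof.** Put $\kappa=3(1+2\omega+\operatorname{diam}\Omega)/\varepsilon$, $W=\Omega\times(K'\cap\kappa\bar B)$ and

$$\mathcal L_t(x,\eta)=\min_{y\in F_t(x)}\langle\xi,y\rangle+\min_{z\in G_t(x)}\langle\eta,z\rangle.$$

On $W$ this function is convex and continuous in $x$, and concave and continuous in $\eta$. Moreover $|\mathcal L_t-\mathcal L_{t'}|\le(1+\kappa)\rho(t,t')$ there. Let $T_t$ be empty outside $W$. For $(x,\eta)\in W$ let $T_t(x,\eta)$ consist of the pairs $(a,b)$ such that

$$\mathcal L_t(x',\eta)-\mathcal L_t(x,\eta')\ge\langle a,x'-x\rangle+\langle b,\eta'-\eta\rangle\qquad\text{for all }(x',\eta')\in W. \tag{12}$$

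Adding two such inequalities, for $t$ and $t'$, gives (9) with the metric $2(1+\kappa)\rho$. In particular $T_t$ is monotone. By the minimax theorem, $\mathcal L_t+\frac12\|x-x^0\|^2-\frac12\|\eta-\eta^0\|^2$ has a saddle point on $W$ for every $(x^0,\eta^0)$. So $I+T_t$ is onto and $T_t$ is maximal.

The domain of $T_t$ is bounded, so Theorem 3 gives a selection $(x(t),\eta(t))$ of $S_{\varepsilon/3}$ with the stated Lipschitz constant. It remains to remove the artificial bound $\kappa$. Fix $t$ and take $(a,b^0)\in T_t(x,\eta)$ of norm at most $\varepsilon/3$.

By (12) with $x'=x$, the point $\eta$ maximizes $\min_{z\in G_t(x)}\langle\cdot,z+b^0\rangle$ on $K'\cap\kappa\bar B$. Hence some minimizer $z$ of $\langle\eta,\cdot\rangle$ on $\operatorname{conv}G_t(x)$ satisfies $z+b^0\in N_{K'}(\eta)+N_{\kappa\bar B}(\eta)$. This means that

$$z+b\in-K,\qquad\langle\eta,z+b\rangle=0,\qquad b=b^0-\tau\eta/\kappa,$$

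where $\tau\ge0$, and $\tau=0$ unless $\|\eta\|=\kappa$. Since $\operatorname{conv}G_t(x)\subset G_t(x)+K$, we may replace $z$ by a point of $G_t(x)\cap(z-K)$, and these properties are kept. Let $y$ minimize $\langle\xi,\cdot\rangle$ on $F_t(x)$. Then (12) with $\eta'=\eta$ gives (11).

Finally take in (11) a feasible point $x'$ of (1), with $z'\in-K$. We get $\langle\eta,z\rangle\le2\omega+\operatorname{diam}\Omega\le\kappa\varepsilon/3$. If $\tau>0$, then $\tau\kappa=\langle\eta,z+b^0\rangle\le2\kappa\varepsilon/3$. Thus $\|b\|\le\varepsilon$. □

The orders $\varepsilon^{-1}$ and $\varepsilon^{-2}$ in Theorems 3 and 4 cannot be improved. In particular $\varepsilon=0$ is excluded.

**Example 3** *The family $T_t=t+N_{[-1,1]}$, $t\in\mathbb R$, satisfies (9) with $\rho=2|t-t'|$. Here $S_\varepsilon(t)=\{-\operatorname{sign}t\}$ for $|t|>\varepsilon$, so every selection has Lipschitz constant at least $1/(2\varepsilon)$.*

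*In (1) let $\Omega=[-1,1]$, $C=K=\mathbb R_+$, $F_t(x)=\{x\}$, $G_t(x)=\{-tx\}$, $t\in[0,1]$. If $\varepsilon\le1/8$, $t\ge2\varepsilon$ and $|a|,|b|\le\varepsilon$, the only Kuhn–Tucker pair of (10) is $x=b/t$, $\eta=(1-a)/t$. Hence $\eta(2\varepsilon)-\eta(8\varepsilon)\ge1/(4\varepsilon)$, and the Lipschitz constant is at least $1/(24\varepsilon^2)$.*

The last two results use conditions more general than (9). Consider first a game in which player $i$ controls a block $z_i$ of the coordinates of $z\in\mathbb R^k$. The costs are $f_{i,t}:\mathbb R^k\to\mathbb R$, and $\Omega(t)$ is the product of the non-empty compact convex strategy sets.

**Theorem 5 (Monotone Games)** *Let each $f_{i,t}$ be $1$-Lipschitz and convex in $z_i$, and let $A_t(z)=\prod_i\partial_{z_i}f_{i,t}(z)$ be monotone. Suppose that $|f_{i,t}-f_{i,t'}|\le\rho(t,t')$ and $d_H(\Omega(t),\Omega(t'))\le\rho(t,t')$. Then for $0<\varepsilon\le1$ there is a $c(k)\varepsilon^{-2}$-Lipschitz map $z(t)$ which is, for every $t$, a Nash equilibrium of the game with costs $f_{i,t}(z)-\langle q_i(t),z_i\rangle$, for some $q(t)$ with $\|q(t)\|\le\varepsilon$.*

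**Proof.** The svf $A_t$ has closed graph and non-empty convex values in $\sqrt k\,\bar B$. So $T_t=N_{\Omega(t)}+A_t$ is admissible and monotone, with bounded domain. The required maps are the selections of $S_\varepsilon$.

Fix $0<s\le1$ and $t\ne t'$, and write $\rho=\rho(t,t')$. Let $u\in A_t(z)$, $u'\in A_{t'}(z')$. Let $\bar A$, $\bar A'$ be the means of $A_t$, $A_{t'}$ (which are single-valued almost everywhere) over the cube with center $w=(z+z')/2$ and half-side $\theta=4\sqrt k\,\rho/s$. Their coordinates are means of partial derivatives of the costs, so $\|\bar A-\bar A'\|\le\sqrt k\,\rho/\theta=s/4$.

Averaging the monotonicity inequality over the cube gives $\langle u-\bar A,z-w\rangle\ge-2k\theta$ and $\langle u'-\bar A',z'-w\rangle\ge-2k\theta$. Hence

$$\langle u-u',z-z'\rangle\ge-8k\theta-\tfrac s4\|z-z'\|.$$

For $\nu\in N_{\Omega(t)}(z)$ and $\nu'\in N_{\Omega(t')}(z')$ we have

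$$\langle\nu-\nu',z-z'\rangle\ge-\rho\,(\|\nu\|+\|\nu'\|). \tag{13}$$

As $\|\nu\|\le\|u+\nu\|+\sqrt k$, and likewise for $\nu'$, Lemma 5 applies with $\delta=34k^{3/2}\rho/s$. So $s_j=\varepsilon(3\gamma)^{j-J}$ is a ladder with constant $340k^{3/2}/s_1^2$, and Theorem 1 completes the proof. □

**Theorem 6 (Variational Inequalities)** *Let $P$ be compact, let $A:P\times\mathbb R^k\to\mathbb R^k$ be continuous, and let the non-empty compact convex sets $\Omega(t)$ satisfy $d_H(\Omega(t),\Omega(t'))\le\rho(t,t')$. Put $T_t=A(t,\cdot)+N_{\Omega(t)}$. Suppose that every solution $y$ of (2) satisfies $\langle A(t,z),z-y\rangle\ge0$ for all $z\in\Omega(t)$, as is the case when $A(t,\cdot)$ is pseudomonotone. Then (ii) and (iii) of Theorem 2 hold.*

**Proof.** All $\Omega(t)$ lie in one ball, so we may assume that $A$ is uniformly continuous and bounded by some $\omega$. Then $T_t$ is admissible and all $S_\varepsilon(t)$ are non-empty.

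Suppose that $\mathbb M$ fails for some $\varepsilon$. Then there are $y^i\in S_{1/i}(t^i)$ and $z^i\in\Omega(t^i)$ such that the vectors $v^i=(z^i-y^i)/\|z^i-y^i\|$ satisfy

$$\langle A(t^i,z^i),v^i\rangle<-\varepsilon,\qquad\langle A(t^i,y^i),v^i\rangle\ge-1/i.$$

Pass to limits $t,y,z,v$ along a subsequence. Then $y$ solves (2), $z\in\Omega(t)$, and the two inequalities force $z\ne y$. Hence $\langle A(t,z),z-y\rangle<0$, contrary to the hypothesis.

To check (i), let $\varepsilon\le1$ and $y\in S_{\varepsilon/4}(t)$. By (13), Lemma 5 applies to $A(t,y)+N_{\Omega(t)}$ and $A(t,y)+N_{\Omega(t')}$, with $s=\varepsilon/2$ and $\delta=(1+2\omega)\rho(t,t')$. It gives a point $y'$ within $20\delta/\varepsilon$ of $y$ at which the second operator has residual at most $\varepsilon/2$. By uniform continuity, $y'\in S_\varepsilon(t')$ whenever $\rho(t,t')\le\rho_0$, where $\rho_0>0$ is independent of $t,t',y$. For $\rho(t,t')>\rho_0$ the inclusion in (i) holds with a large $\ell$, since the sets are non-empty and uniformly bounded. □

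The perturbations $a(t)$, $b(t)$, $q(t)$ are not claimed to be Lipschitz. The constants grow very rapidly with $k$, and we have not determined their optimal growth. Some dependence on $k$ is unavoidable: already for normal cones, the convex bodies of an infinite-dimensional space admit no Lipschitz selector [8].
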